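\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\WB}{\mathcal W^{l,p}_{B}}
\newcommand{\WF}{\mathcal W^{l,p}_{F}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Sampling Rates for Nonlinear Operators and Their Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

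\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case data complexity of learning $k$-times differentiable operators, $k\ge2$, under a Gaussian input measure with covariance eigenvalues of order $j^{-2\alpha}$. For Hilbert-valued operators, the nonlinear sampling width in $L^p$, $1\le p<\infty$, has exact order $(\log n)^{-(k\alpha-1)}$. This closes the gap between the lower bound $(\log n)^{-k(\alpha+3)}$ of Kovachki, Lanthaler and Mhaskar and the upper bound $(\log n)^{-(\alpha-1/2)}$ inherited from Lipschitz operators. Derivatives of order $l$ are recovered in Bastiani--Sobolev norms at the exact rate $(\log n)^{-(k-l)(\alpha-1/k)}$. Function values suffice, and neither adaptivity nor derivative data improve the rate.

For $k\ge3$ this is faster than the rate $(\log n)^{-(k-l)(\alpha-1/2)}$ predicted by the distance from an input to the design. We prove that the slower rate is exact for outputs in spaces of continuous functions, and for derivative errors in operator norm, where derivative data become indispensable. Independent samples cannot beat the slower rate uniformly over the class.
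\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\subsection{Main Results}
Let $X$ be an infinite-dimensional separable Hilbert space and $Y$ a Banach space. Let $F:X\to Y$ be an operator of which we know only that it is bounded by one, together with its first $k$ Fr\'echet derivatives. Inputs follow a Gaussian measure $\gamma$ with covariance eigenvalues $\sigma_j^2\asymp j^{-2\alpha}$, $\alpha>1/2$. We may evaluate $F$ at points of our choice, and we ask:
\[
\textit{how accurately do $n$ samples determine $F$ and its derivatives?}
\]
The least worst-case error in $L^p(\gamma)$ is the \emph{nonlinear sampling width} $s_n$. Kovachki, Lanthaler and Mhaskar \cite{KLM} use it to measure the data complexity of operator learning.

\paragraph{The answer is classical on a cube in $\R^N$.}
There, a good design lies at distance about $n^{-1/N}$ from every input, and the width is the $k$-th power of this distance. Each derivative included in the loss costs one power.

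\paragraph{The exponent was unknown in infinite dimensions.}
For Hilbert-valued operators, $p=2$ and $k\ge2$, the best bounds known to us are
\begin{equation}\label{eq:gap}
(\log n)^{-k(\alpha+3)}\ \lesssim\ s_n\ \lesssim\ (\log n)^{-(\alpha-1/2)}.
\end{equation}
The lower bound is from \cite{KLM}, in the form given in \cite[Theorem 3]{BFN}. The upper bound is the Lipschitz rate of \cite{Liu}. It is also the distance from a typical input to the best $n$-point design \cite{LP}. The finite-dimensional case thus suggests the exponent $k(\alpha-1/2)$. This guess turns out to be wrong for every $k\ge3$.

\paragraph{Sharp rates under Bastiani--Sobolev norms.}
De Feo \cite{deFeo} treats a derivative as the joint map
\begin{equation}\label{eq:joint}
(x,h^1,\dots,h^i)\longmapsto D^iF(x)(h^1,\dots,h^i),
\end{equation}
and integrates over the directions $h^1,\dots,h^i$ instead of taking a supremum. This gives the Bastiani--Sobolev norms. For every Hilbert space $Y\ne\{0\}$, every $k\ge2$ and every $1\le p<\infty$, we prove (Theorem \ref{th:main}):
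\begin{enumerate}[(A), leftmargin=3em]
\item the sampling width in $L^p(\gamma)$ has exact order
\[ (\log n)^{-(k\alpha-1)}; \]
\item the sampling width in the Bastiani--Sobolev norm of order $l\le k$ has exact order
\[ (\log n)^{-(k-l)(\alpha-1/k)}. \]
\end{enumerate}
The upper bounds use function values at fixed points. The lower bounds allow adaptively chosen points and all derivatives at each point. Statement (A) settles \eqref{eq:gap}.

\paragraph{The gain is lost under supremum norms, operator norms and independent sampling.}
The slower rate $(\log n)^{-(k-l)(\alpha-1/2)}$ governs three related problems.
\begin{enumerate}[(A), leftmargin=3em, start=3]
\item It is attainable for every Banach space $Y$, and it is exact for $Y=C([0,1])$ and $Y=L^\infty(0,1)$ (Theorem \ref{th:banach}).
\item It is exact when $\dim Y=\infty$, derivative errors are measured in operator norm, and derivatives up to order $l$ are observed. With data of lower order, the width does not tend to zero (Theorem \ref{th:frechet}).
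\item With high probability, no algorithm based on $n$ independent samples from $\gamma$ does better uniformly over the class, even for $Y=\R$ (Theorem \ref{th:iid}).
\end{enumerate}

\paragraph{Choice of the directions.}
A Taylor remainder involves $D^kF$ only through \eqref{eq:joint}, so its size in $L^p$ depends on the law of the increment $h$. In \cite{deFeo} the measure on directions is separate from the input measure and may be chosen freely. Here, similarly, the law of $h$ varies with the design of the samples.

With $n=e^{Cd}$ points, the increment from an input to the design has length about $\sqrt d\,d^{-\alpha}$, which produces a remainder $d^{k/2}d^{-k\alpha}$. Instead, we split the coordinates into $O(d)$ blocks and move in one block at a time. Each increment then has length about $d^{-\alpha}$, and the remainders add up to $d\cdot d^{-k\alpha}$. The difficulty is that a constant factor lost in each block would grow exponentially in $d$. We lose none, because each block carries a positive cubature rule that preserves the $L^p$ norm of Hilbert-valued Taylor polynomials exactly. For derivatives, we use that $x+th$ is again Gaussian when $h$ is drawn from $\gamma$. Thus \eqref{eq:joint} can be recovered from a bounded number of dilations of one design.

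\subsection{Relation to the State of the Art}
\paragraph{Data complexity of operator learning.}
The survey \cite{BFN} reviews the known limits. The following works are the closest to ours.
\begin{itemize}
\item The paper \cite{KLM} proves the lower bound in \eqref{eq:gap}, which excludes algebraic rates. We raise that bound to the true order and give a matching algorithm.
\item The paper \cite{AMP} studies noisy data. For fixed designs it obtains the upper bound $(\log n/\log\log n)^{-(\alpha-1/2)}$ for Lipschitz operators, and it extends its bounds to H\"older classes. These bounds do not determine how the exponent depends on the smoothness. Corollary \ref{cor:noise} does so for fixed designs, integer smoothness and Hilbert-valued noise.
\item The paper \cite{Liu} solves the Lipschitz case in $L^2$, for both fixed and random designs. Its fixed-design method is nearest-neighbor prediction. It also shows that independent samples are optimal in the worst case. For $k\ge3$, Theorems \ref{th:main} and \ref{th:iid} show that neither the distance to the design nor independent sampling gives the optimal order.
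\item The papers \cite{AGM24,AGM26} study Hermite approximation of Lipschitz and Gaussian Sobolev operators. The first determines optimal errors from general linear information. The second gives a least-squares method from random samples, with high-probability rates that improve with smoothness. Neither determines the width in \eqref{eq:gap}, for which one set of point samples must serve the whole class.
\end{itemize}

\paragraph{Learning derivatives.}
Derivative-informed training is developed in \cite{DINO}. The paper \cite{deFeo} proves that encoder--decoder architectures are universal in Bastiani--Sobolev norms and, in general, are not universal under operator norms. It does not study sample sizes. We take from it the viewpoint \eqref{eq:joint}, the two losses, and the idea of using linear behavior in unseen directions as an obstruction.

\paragraph{Cubature and high-dimensional integration.}
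Our proofs build on several established ideas. Exchanging one independent block at a time is Lindeberg's method \cite{Lindeberg}. It is combined with moment matching in cubature on Wiener space \cite{LV}. Stability of polynomial reconstruction through exact quadrature goes back to \cite{ET,Sloan}. Product quantizers of Gaussian measures are studied in \cite{LP}. For the lower bound in (A) we adapt the construction of Hinrichs, Novak, Ullrich and Wo\'zniakowski \cite{HNUW}, who smooth the squared distance to a convex set by repeated convolution. Their upper and lower bounds for integration match up to smoothness two.

\paragraph{Outline.}
Section \ref{sec:motivation} motivates the worst-case problem, and Section \ref{sec:setting} defines it. Section \ref{sec:theorems} states the sampling theorems. Section \ref{sec:training} gives training procedures that attain the optimal rate. Appendix \ref{app:notation} fixes notation. Appendices \ref{app:designs} and \ref{app:fooling} construct the designs and the hard operators, and Appendix \ref{app:proofs} proves the theorems.

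\section{Motivations for Worst-Case Operator Learning}\label{sec:motivation}
When training data come from a simulator, the user chooses the inputs. The same inputs may be reused for many models, including models selected after the first results have been seen. A guarantee that holds simultaneously for all smooth operators covers such reuse.

Surrogates used in optimization also need accurate derivatives \cite{DINO,deFeo}. One must then decide whether to compute derivative labels. Our results show that, at the level of worst-case rates, the answer depends on the norm used for derivative errors.

\begin{example}[Brownian inputs]
Wiener measure on $L^2(0,1)$ has $\sigma_j=1/(\pi(j-\frac12))$, so $\alpha=1$. Let $k=4$ and $Y=L^2(0,1)$. The bounds \eqref{eq:gap} place the exponent of $1/\log n$ between $1/2$ and $16$. Its value is $3$. For $Y=C([0,1])$, the output space of DeepONets \cite{DeepONet}, it is $2$.

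Now include the first derivative in the loss, with $Y=L^2(0,1)$. In the Bastiani--Sobolev norm the exponent is $9/4$, with or without Jacobian labels. In operator norm it is $3/2$ with Jacobian labels, and there is no convergence without them.
\end{example}

\section{Sampling Algorithms and Sampling Widths}\label{sec:setting}
All spaces are real and $Y\ne\{0\}$. Throughout, $k\ge2$ and $0\le l,m\le k$ are integers, and $1\le p<\infty$.

\begin{assumption}[Input measure]\label{ass:gauss}
The measure $\gamma$ is the law of $\sum_{j\ge1}\sigma_j\xi_je_j$, where $(e_j)$ is an orthonormal basis of $X$, the $\xi_j$ are independent standard Gaussian variables, and
\[
a_-j^{-\alpha}\le\sigma_j\le a_+j^{-\alpha},\qquad 0<a_-\le a_+<\infty,\quad \alpha>1/2.
\]
\end{assumption}
This assumption is in force from now on. We write $\mathcal L^i(X,Y)$ for the bounded $i$-linear maps with the operator norm, with $\mathcal L^0(X,Y)=Y$ and $D^0F=F$. The space $C^k_F(X,Y)$ consists of the $k$-times continuously Fr\'echet differentiable maps. Set
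\[
\|F\|_{C^k}:=\max_{0\le i\le k}\sup_{x\in X}\|D^iF(x)\|_{\mathcal L^i(X,Y)},\qquad
\U^k(Y):=\{F\in C^k_F(X,Y):\|F\|_{C^k}\le1\}.
\]

\begin{definition}[Losses]
The Bastiani--Sobolev and Fr\'echet--Sobolev norms of order $l$ are given by
\begin{align*}
\|F\|_{\WB}^p&:=\sum_{i=0}^l\int_{X^{i+1}}|D^iF(x)(h^1,\dots,h^i)|_Y^p\,d\gamma^{\otimes(i+1)}(x,h^1,\dots,h^i),\\
\|F\|_{\WF}^p&:=\sum_{i=0}^l\int_X\|D^iF(x)\|_{\mathcal L^i(X,Y)}^p\,d\gamma(x).
\end{align*}
\end{definition}
For $l=0$ both are the norm of $L^p(\gamma;Y)$. For $p=2$ and separable Hilbert $Y$, the first is the Gaussian (Malliavin) Sobolev norm; see \cite{deFeo}.

\begin{definition}[Sampling width]
An algorithm with $n$ samples of order $m$ chooses $z_1,\dots,z_n\in X$ and observes $D^iF(z_a)$ for all $i\le m$ and $a\le n$. Each point may depend deterministically on the earlier observations. The algorithm returns a map $\widehat F$, determined by its observations, for which the loss is defined. For $\mathcal W\in\{\WB,\WF\}$, put
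\[
s_n^m(\mathcal W):=\inf_{\text{algorithms}}\ \sup_{F\in\U^k(Y)}\|F-\widehat F\|_{\mathcal W}.
\]
\end{definition}
The width in \eqref{eq:gap} is the case $l=m=0$ with nonadaptive points. All our upper bounds are nonadaptive, so our results apply to it. Implied constants depend only on $k,p,\alpha,a_\pm$ unless stated otherwise. In particular, they do not depend on $\dim Y$.

\section{Sampling Theorems}\label{sec:theorems}
The proofs are given in Appendix \ref{app:proofs}.

\subsection{Sharp Rates for Hilbert-Valued Operators}
\begin{theorem}[Sampling widths in Bastiani--Sobolev norms]\label{th:main}
Let $Y$ be a Hilbert space. For all $0\le l,m\le k$ and $n\ge2$,
\[
s_n^m(\WB)\asymp(\log n)^{-(k-l)(\alpha-1/k)}.
\]
In particular, the sampling width in $L^p(\gamma;Y)$ has order $(\log n)^{-(k\alpha-1)}$. The lower bound holds for every Banach space $Y$.
\end{theorem}

\begin{remark}
Equivalently, the number of samples needed for a small error $\epsilon$ in $L^p(\gamma;Y)$ satisfies $\log n\asymp\epsilon^{-1/(k\alpha-1)}$. Passing from $k=1$ to $k=2$ adds $\alpha-1/2$ to the exponent of the width. Each further derivative adds $\alpha$.
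\end{remark}

\begin{remark}
The operators in the lower bound are infinitely differentiable and vanish on a neighborhood of the design. Hence no local information at the sample points improves the rate.
\end{remark}

\begin{remark}\label{rem:Lq}
The upper bound uses the Hilbert structure only to ensure that $|T|_Y^p$ is a polynomial whenever $T$ is a $Y$-valued polynomial and $p$ is even. If $Y$ is a closed subspace of $L^q$ with $q$ even, the same is true when $p$ is a multiple of $q$. Since $p$ may be increased in the proof, Theorem \ref{th:main} also holds for these spaces, with constants depending on $q$.
\end{remark}

\subsection{Sharp Rates under Supremum Norms}
We say that $Y$ \emph{contains $\ell_\infty^N$ uniformly} if there is $\lambda$ such that, for every $N$, some linear map $\iota:\ell_\infty^N\to Y$ satisfies $|u|_\infty\le|\iota u|_Y\le\lambda|u|_\infty$ for all $u$. Examples are $c_0$, $C([0,1])$ and $L^\infty(0,1)$.

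\begin{theorem}[Banach-valued operators]\label{th:banach}
For every Banach space $Y$, all $0\le l,m\le k$ and all $n\ge2$,
\[
s_n^m(\WB)\lesssim(\log n)^{-(k-l)(\alpha-1/2)}.
\]
If $Y$ contains $\ell_\infty^N$ uniformly, the reverse inequality holds, with a constant that also depends on $\lambda$.
\end{theorem}

\begin{remark}
For $k=2$ the exponents in Theorems \ref{th:main} and \ref{th:banach} coincide, so the rate is the same for all Banach spaces. For $k\ge3$ it depends on the geometry of $Y$.
\end{remark}

\subsection{Sharp Rates under Operator Norms}
\begin{theorem}[Sampling widths in Fr\'echet--Sobolev norms]\label{th:frechet}
Let $Y$ be a Banach space, $1\le l\le k$ and $n\ge2$.
\begin{enumerate}[(i)]
\item If $m<l$, then $s_n^m(\WF)\asymp1$.
\item If $m\ge l$, then $s_n^m(\WF)\lesssim(\log n)^{-(k-l)(\alpha-1/2)}$. The reverse inequality holds if $\dim Y=\infty$ or $l\ge2$.
\end{enumerate}
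\end{theorem}

\begin{remark}
Part (ii) is consistent with the failure of universal approximation in \cite{deFeo}. The algorithm receives entire derivative operators, and the derivatives of its output need not have finite rank.
\end{remark}

\subsection{Independent Samples Are Not Optimal}
\begin{theorem}[Independent designs]\label{th:iid}
Let $Y$ be a Banach space, $n\ge2$, and let $z_1,\dots,z_n$ be independent samples from $\gamma$. With probability at least $1-1/n$, every algorithm that uses data of order $k$ at these points satisfies
\[
\sup_{F\in\U^k(Y)}\|F-\widehat F\|_{\WB}\gtrsim(\log n)^{-(k-l)(\alpha-1/2)}.
\]
\end{theorem}

\begin{remark}
For Hilbert outputs and $l=0$, independent samples therefore lose a factor of at least $(\log n)^{k/2-1}$, up to a constant. There is no such loss for Lipschitz operators \cite[Section 6.1]{Liu}, or in the corresponding finite-dimensional problem \cite{KS}. The supremum in Theorem \ref{th:iid} is taken after the points are drawn. The expected error for an operator fixed before the draw is a different quantity, which we do not study.
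\end{remark}

\begin{remark}[Remaining cases]
For $k\ge3$, we do not determine the exponent for every Banach space $Y$; Theorems \ref{th:main} and \ref{th:banach} give the two extreme values. We also do not determine it in Theorem \ref{th:frechet}(ii) when $l=1$ and $\dim Y<\infty$.
\end{remark}

\section{Training on Optimal Designs}\label{sec:training}
In this section $Y$ is a Hilbert space and $p$ is even. This also covers every smaller exponent. We write $P_J$ for the orthogonal projection onto the span of $e_1,\dots,e_J$. The proofs are again in Appendix \ref{app:proofs}.

\subsection{Weighted Empirical Risk Minimization}
A weighted loss on function values controls the error in the derivatives.

\begin{theorem}[Sampling inequality]\label{th:sampling}
Let $d\ge2$ and $\delta:=d^{1/k-\alpha}$. There are $J\le d^C$ and a probability measure $\nu_d$ with at most $e^{Cd}$ atoms, all in $P_JX$, such that
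\[
\|F\|_{\WB}\le C\delta^{-l}\big(\|F\|_{L^p(\nu_d)}+\delta^k\|F\|_{C^k}\big)
\]
for all $0\le l\le k$ and all $F\in C^k_F(X,Y)$ with $\|F\|_{C^k}<\infty$.
\end{theorem}

Apply this to $F-\widehat F$. Any model with a bounded $C^k$ norm and training error $O(\delta^k)$ in $L^p(\nu_d)$ attains the optimal rate, for all $l$ at once.

\begin{corollary}[Noisy labels]\label{cor:noise}
Let $Y$ be separable. Suppose the labels are $F(z_a)+\varepsilon_a$, where the $\varepsilon_a$ are independent with a fixed centered law and $\E|\varepsilon_a|_Y^2\le\varsigma^2$. Then, for $n\ge2$,
\[
\inf_{z_1,\dots,z_n}\ \inf_{\widehat F}\ \sup_{F\in\U^k(Y)}\E\|F-\widehat F\|_{\WB}\asymp(\log n)^{-(k-l)(\alpha-1/k)}.
\]
The points are fixed in advance and may repeat. The upper constant also depends on $\varsigma$.
\end{corollary}

\begin{remark}[Encoder--decoder architectures]
Let $\Pi$ be the orthogonal projection onto the span of the labels. Replacing $G\in\U^k(Y)$ by $\Pi\circ G\circ P_J$ increases neither its $C^k$ norm nor its training error. So the minimization can be restricted to maps with a linear encoder, a finite-dimensional core and a linear decoder. By \cite[Theorem 4]{Hornik}, the core can then be replaced by a shallow $\tanh$ network with an arbitrarily small change in $\WB$. We make no claim about the size or training cost of that network.
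\end{remark}

\subsection{A Linear Estimator}
For $p=2$ and $l=0$, no optimization over operators is needed.

\begin{proposition}\label{prop:linear}
For $d\ge2$ there are a probability measure $\mu_d$ with at most $e^{Cd}$ atoms and a finite orthonormal family $\Psi\subset L^2(\gamma)$ of piecewise polynomials such that, for all $F\in\U^k(Y)$,
\[
\Big\|F-\sum_{\psi\in\Psi}\Big(\int F\psi\,d\mu_d\Big)\psi\Big\|_{L^2(\gamma;Y)}\le Cd^{1-k\alpha}.
\]
\end{proposition}

\appendix
\section{Basic notations}\label{app:notation}
The constants $c,C>0$ may change from line to line. They never depend on $n$, $d$ or the design. We write $x_j=\langle x,e_j\rangle$ and omit subscripts on norms when the space is clear. For an integer $d\ge2$ we use the two scales
\[
\delta:=d^{1/k-\alpha}\ \le\ r:=d^{1/2-\alpha}\ \le\ 1.
\]

\paragraph{Calculus.}
Let $T_zF(u):=\sum_{i<k}D^iF(z)(u,\dots,u)/i!$. Taylor's formula gives
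\begin{equation}\label{eq:taylor}
|F(z+u)-T_zF(u)|=\Big|\int_0^1\frac{(1-t)^{k-1}}{(k-1)!}D^kF(z+tu)(u,\dots,u)\,dt\Big|\le\|F\|_{C^k}|u|^k.
\end{equation}
If $\|D^iG_1\|\le A_1t^{-i}$ and $\|D^iG_2\|\le A_2t^{-i}$ for $0\le i\le k$, and $\beta$ is bilinear of norm at most one, then Leibniz's rule gives
\begin{equation}\label{eq:leibniz}
\|D^i\beta(G_1,G_2)\|\le2^kA_1A_2t^{-i},\qquad 0\le i\le k.
\end{equation}
Fix a smooth $\theta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. On any Hilbert space, the derivatives of $y\mapsto\theta(|y|^2)$ up to order $k$ are bounded by a constant independent of the dimension.

\paragraph{Two classical theorems.}
\begin{theorem}[Richter--Tchakaloff \cite{Richter,BT}]\label{th:richter}
Let $\rho$ be a probability measure and $V$ a finite-dimensional space of real $\rho$-integrable functions containing the constants. Some convex combination of at most $\dim V$ Dirac masses has the same integrals as $\rho$ on $V$.
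\end{theorem}

We also use Dvoretzky's theorem \cite{AK}: if $\dim Y=\infty$, then for every $N$ there is a linear map $\iota:\ell_2^N\to Y$ with $|u|_2\le|\iota u|_Y\le2|u|_2$ for all $u$.

\paragraph{Radius of a design.}
For finite $Z\subset X$, put
\[
\rad^m(Z,\mathcal W):=\sup\{\|F\|_{\mathcal W}:F\in\U^k(Y),\ D^iF=0\text{ on }Z\text{ for all }i\le m\}.
\]
The following reduction is standard \cite{NW}.

\begin{lemma}\label{lem:radius}
The least worst-case error of an algorithm using data of order $m$ on $Z$ lies between $\rad^m(Z,\mathcal W)$ and $2\rad^m(Z,\mathcal W)$. Moreover,
\[
\inf_{\#Z\le n}\rad^m(Z,\mathcal W)\le s_n^m(\mathcal W)\le2\inf_{\#Z\le n}\rad^m(Z,\mathcal W).
\]
\end{lemma}
\begin{proof}
For the upper bounds, return any $\widehat F\in\U^k(Y)$ that fits the data on $Z$. Then $(F-\widehat F)/2$ belongs to $\U^k(Y)$ and has zero data.

For the lower bounds, run the algorithm on the zero operator, and let $Z$ be its set of queries. If $F$ has zero data on $Z$, the algorithm makes the same queries and returns the same output for $F$ and for $-F$. By the triangle inequality, one of the two errors is at least $\|F\|_{\mathcal W}$.
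\end{proof}

\section{Designs from blocks of coordinates}\label{app:designs}
For a finite set $I\subset\mathbb N$, let $X_I$ be the span of $\{e_j:j\in I\}$, and let $\gamma_I$ be the marginal of $\gamma$ on $X_I$.

\subsection{The blocks}
\begin{lemma}\label{lem:blocks}
Let $d\ge2$. There are an integer $J\le d^C$, a partition $\mathcal I$ of $\{1,\dots,J\}$, and Borel maps $\pi_I:X_I\to X_I$ taking $M_I<\infty$ values, such that for every $q\ge2$:
\begin{enumerate}[(i)]
\item $\sum_{I\in\mathcal I}\big(\log M_I+\log(1+\#I)\big)\le Cd$, and hence $\#\mathcal I\le Cd$;
\item $\|u-\pi_I(u)\|_{L^q(\gamma_I)}\le C_qd^{-\alpha}$ for all $I\in\mathcal I$;
\item $\|x-P_Jx\|_{L^q(\gamma)}\le C_qd^{-k\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any set $I$ of indices, Minkowski's inequality in $L^{q/2}$ gives
\begin{equation}\label{eq:moment}
\Big\|\sum_{j\in I}\sigma_j\xi_je_j\Big\|_{L^q}^2\le\|\xi_1\|_{L^q}^2\sum_{j\in I}\sigma_j^2.
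\end{equation}
Let $L$ be the least nonnegative integer with $(2^Ld)^{\alpha-1/2}\ge d^{k\alpha}$, and set $J:=2^Ld$. Then $L\le C\log d$ and $J\le d^C$. Since $\sum_{j>J}\sigma_j^2\le CJ^{1-2\alpha}$, inequality \eqref{eq:moment} proves (iii).

\emph{Leading coordinates.} For an integer $N\ge1$ and $t\in\R$, round $\arctan t$ towards zero to a multiple of $\pi/(2N)$, and let $\kappa_N(t)$ be the tangent of the result. The map $\kappa_N$ takes fewer than $2N$ values. The mean value theorem gives $|t-\kappa_N(t)|\le2(1+t^2)/N$.

Each $j\le d$ forms its own block, with
\[
N_j:=\lceil(d/j)^\alpha\rceil,\qquad \pi_{\{j\}}(te_j):=\sigma_j\kappa_{N_j}(t/\sigma_j)e_j.
\]
The norm in (ii) is at most $C_q\sigma_j/N_j\le C_qd^{-\alpha}$. Since $\sum_{j\le d}\log(d/j)\le d$, these blocks contribute at most $Cd$ to (i).

\emph{Remaining coordinates.} For $0\le b<L$, split the indices in $(2^bd,2^{b+1}d]$ into as few blocks as possible of size at most $\lceil4^{\alpha b}\rceil$. There are at most $2^{-(2\alpha-1)b}d+1$ such blocks. On each of them take $\pi_I:=0$. Each satisfies
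\[
\sum_{j\in I}\sigma_j^2\le\lceil4^{\alpha b}\rceil\,a_+^2(2^bd)^{-2\alpha}\le2a_+^2d^{-2\alpha},
\]
so (ii) follows from \eqref{eq:moment}. Their contribution to (i) is at most
\[
C\sum_{b<L}(b+1)\big(2^{-(2\alpha-1)b}d+1\big)\le C(d+L^2)\le Cd.\qedhere
\]
\end{proof}

\subsection{Discretization of Hilbert-valued norms}
\begin{proposition}\label{prop:discrete}
Let $p$ be even and $d\ge2$. There is a probability measure $\mu_d$ with at most $e^{Cd}$ atoms, all in $P_JX$, such that for every Hilbert space $Y$ and every $F\in\U^k(Y)$,
\[
\big|\,\|F\|_{L^p(\gamma)}-\|F\|_{L^p(\mu_d)}\big|\le Cd^{1-k\alpha}=C\delta^k.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the measure.} Let $V_I$ be the space of real functions on $X_I$ that agree with a polynomial of degree at most $kp$ on each level set of $\pi_I$. These functions are $\gamma_I$-integrable, and $\dim V_I\le M_I(1+\#I)^{kp}$. Theorem \ref{th:richter} gives a probability measure $\mu_I$ with at most $\dim V_I$ atoms and
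\begin{equation}\label{eq:exact}
\int f\,d\mu_I=\int f\,d\gamma_I\qquad\text{for all }f\in V_I.
\end{equation}
Set $\mu_d:=\bigotimes_{I\in\mathcal I}\mu_I$, a measure on $P_JX=\bigoplus_IX_I$. By Lemma \ref{lem:blocks}(i), it has at most $e^{Cd}$ atoms.

\emph{Step 2: exchanging one block.} Fix $I\in\mathcal I$, and let $\rho$ be any probability measure on the sum of the other blocks. For $u\in X_I$ and $v$ in that sum, define
\begin{equation}\label{eq:T}
T(u,v):=T_{v+\pi_I(u)}F\big(u-\pi_I(u)\big).
\end{equation}
By \eqref{eq:taylor}, $|F(u+v)-T(u,v)|\le|u-\pi_I(u)|^k$. Since $kp$ is even, the function $|u-\pi_I(u)|^{kp}$ belongs to $V_I$. Hence \eqref{eq:exact} and Lemma \ref{lem:blocks}(ii) give
\begin{equation}\label{eq:remainder}
\|F-T\|_{L^p(\gamma_I\otimes\rho)}\le Cd^{-k\alpha},\qquad
\|F-T\|_{L^p(\mu_I\otimes\rho)}\le Cd^{-k\alpha}.
\end{equation}
For fixed $v$, the function $|T(\cdot,v)|^p=\langle T(\cdot,v),T(\cdot,v)\rangle_Y^{p/2}$ also belongs to $V_I$. Applying \eqref{eq:exact} and integrating in $v$, we obtain
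\[
\|T\|_{L^p(\gamma_I\otimes\rho)}=\|T\|_{L^p(\mu_I\otimes\rho)}.
\]
Both sides are finite by \eqref{eq:remainder}, because $F$ is bounded. The triangle inequality now gives
\begin{equation}\label{eq:swap}
\big|\,\|F\|_{L^p(\gamma_I\otimes\rho)}-\|F\|_{L^p(\mu_I\otimes\rho)}\big|\le Cd^{-k\alpha}.
\end{equation}

\emph{Step 3: summation.} Since $F$ is $1$-Lipschitz, Lemma \ref{lem:blocks}(iii) gives $\|F-F\circ P_J\|_{L^p(\gamma)}\le Cd^{-k\alpha}$. The law of $P_Jx$ is $\bigotimes_I\gamma_I$. Replace its factors by the $\mu_I$ one at a time. There are at most $Cd$ replacements, and \eqref{eq:swap} bounds each of them.
\end{proof}

\subsection{A design for arbitrary Banach spaces}
\begin{lemma}\label{lem:taylor}
Let $1\le k'\le k$ and $d\ge2$. There is $Z\subset X$ with $\#Z\le e^{Cd}$ such that, for every Banach space $E$, every $F\in\U^{k'}(E)$ vanishing on $Z$ satisfies $\|F\|_{L^p(\gamma;E)}\le Cr^{k'}$.
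\end{lemma}
\begin{proof}
We may assume $p\ge2$. Write $x_I$ for the component of $x$ in $X_I$, and put
\[
\pi(x):=\sum_{I\in\mathcal I}\pi_I(x_I),\qquad u(x):=P_Jx-\pi(x).
\]
By Lemma \ref{lem:blocks}(i), $\pi$ takes at most $e^{Cd}$ values. The blocks are orthogonal, so Minkowski's inequality and Lemma \ref{lem:blocks}(ii) give $\|u\|_{L^{k'p}(\gamma)}^2\le Cd\cdot d^{-2\alpha}=Cr^2$.

Identify $P_JX$ with $\R^J$. The lattice $\Delta:=\{a\in\mathbb N_0^J:\sum_ja_j<k'\}$ is unisolvent for polynomials of degree less than $k'$, and $\#\Delta\le(J+1)^k$. Its Lagrange polynomials satisfy
\[
\sum_{a\in\Delta}|\ell_a(w)|\le A(1+|w|)^{k'-1}
\]
for some $A=A(J,k')$. Choose $0<\epsilon\le1$ with $Ak^k\epsilon\le r^{k'}$, and set $Z:=\pi(X)+\epsilon\Delta$. Then $\#Z\le e^{Cd}$.

Let $z\in\pi(X)$, and use Taylor polynomials of degree $k'-1$. Since $F(z+\epsilon a)=0$, inequality \eqref{eq:taylor} with $k'$ in place of $k$ gives $|T_zF(\epsilon a)|\le(k\epsilon)^{k'}$ for $a\in\Delta$. For $w\in P_JX$, it follows that
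\[
|T_zF(w)|=\Big|\sum_{a\in\Delta}\ell_a(w/\epsilon)\,T_zF(\epsilon a)\Big|\le Ak^k\epsilon(1+|w|)^{k'-1}\le r^{k'}(1+|w|)^{k'-1}.
\]
Taking $z=\pi(x)$ and $w=u(x)$, we get
\[
|F(x)|\le|x-P_Jx|+|u(x)|^{k'}+r^{k'}(1+|u(x)|)^{k'-1}.
\]
Take $L^p(\gamma)$ norms, and use Lemma \ref{lem:blocks}(iii) together with $d^{-k\alpha}\le r^{k'}$.
\end{proof}

\subsection{From values to derivatives}
The next lemma is an inequality of Landau--Kolmogorov type for the joint map \eqref{eq:joint}. For $0<t\le1$, let
\[
\mathcal T(t):=\{(1+t^2b)^{1/2}:b=0,1,\dots,k^3\}.
\]
\begin{lemma}\label{lem:differences}
For every Banach space $Y$, every $0<t\le1$ and every $F\in\U^k(Y)$,
\[
\|F\|_{\WB}\le Ct^{-l}\Big(\max_{\tau\in\mathcal T(t)}\|F(\tau\,\cdot)\|_{L^p(\gamma)}+t^k\Big).
\]
\end{lemma}
\begin{proof}
We bound the term of each order $i\le l$. For $i=0$, use $1\in\mathcal T(t)$. For $i=k$, which occurs only if $l=k$, use $\|D^kF\|\le1$ and the finiteness of the moments of $\gamma$.

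Let $1\le i<k$. Tensor-product Lagrange interpolation gives real numbers $c_a$, $a\in\{0,\dots,k-1\}^i$, such that
\[
\partial_1\cdots\partial_iP(0)=\sum_ac_aP(a)
\]
for every $Y$-valued polynomial $P$ on $\R^i$ of degree less than $k$. Apply this to $P(w):=T_xF\big(t\sum_jw_jh^j\big)$. By \eqref{eq:taylor},
\[
\Big|t^iD^iF(x)(h^1,\dots,h^i)-\sum_ac_aF\Big(x+t\sum_ja_jh^j\Big)\Big|\le Ct^k\Big(\sum_j|h^j|\Big)^k.
\]
Under $\gamma^{\otimes(i+1)}$, the point $x+t\sum_ja_jh^j$ has the same law as $\tau x$, where $\tau=(1+t^2\sum_ja_j^2)^{1/2}\in\mathcal T(t)$. Take $L^p$ norms, divide by $t^i$, and use $t^{-i}\le t^{-l}$.
\end{proof}

\section{Operators that vanish near a design}\label{app:fooling}
Throughout this appendix, $n\ge2$ and
\[
d:=\lceil64\log(4n)\rceil,\qquad \zeta(x):=(x_j/\sigma_j)_{j=2}^{d+1}\in\R^d.
\]
The linear map $\zeta$ has norm at most $Cd^\alpha$. Under $\gamma$, the vector $\zeta(x)$ is standard Gaussian and independent of $x_1$.

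\subsection{Modulation in the first coordinate}
\begin{lemma}\label{lem:modulation}
Let $Z\subset X$ be finite, $0<t\le1$ and $A\ge1$. Suppose that $G\in C^k_F(X,Y)$ does not depend on $x_1$, vanishes near $Z$, and satisfies
\[
\sup_x\|D^iG(x)\|\le At^{-i}\quad(0\le i\le k),\qquad \int|G|\,d\gamma\ge\tfrac12.
\]
Then $\rad^k(Z,\WB)\ge cA^{-1}t^{k-l}$.
\end{lemma}
\begin{proof}
Put $F(x):=(2^kA)^{-1}t^k\cos(x_1/t)\,G(x)$. By \eqref{eq:leibniz}, $F\in\U^k(Y)$, and $F$ vanishes near $Z$.

Fix $x$, and let $h^1,\dots,h^l$ be independent with law $\gamma$. Condition on their first coordinates. The other coordinates are centered, so by multilinearity the conditional mean of $D^lF(x)(h^1,\dots,h^l)$ is $h^1_1\cdots h^l_1\,\partial_1^lF(x)$. Jensen's inequality and the independence of $x_1$ and $G(x)$ give
\[
\|F\|_{\WB}\ge c\int|\partial_1^lF|\,d\gamma\ge cA^{-1}t^{k-l}\,\E|\cos^{(l)}(\sigma_1\xi_1/t)|.
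\]
Finally,
\[
\E|\cos^{(l)}(\sigma_1\xi_1/t)|\ge\E|\cos^{(l)}(\sigma_1\xi_1/t)|^2\ge\tfrac12\big(1-e^{-2\sigma_1^2/t^2}\big)\ge c.\qedhere
\]
\end{proof}

\subsection{A scalar function with small derivatives}
The construction follows the method of \cite{HNUW}, adapted to a Gaussian measure and to arbitrary points of $\R^d$.

\begin{lemma}\label{lem:flat}
Let $n$ be sufficiently large and $W\subset\R^d$ with $\#W\le n$. There is a smooth $g:\R^d\to[0,1]$ that vanishes near $W$ and satisfies
\[
\E g(\xi)\ge\tfrac12,\qquad \|Dg\|\le Cd^{-1/2},\qquad \|D^ig\|\le Cd^{-1}\quad(2\le i\le k),
\]
where $\xi$ is standard Gaussian in $\R^d$.
\end{lemma}
\begin{proof}
\emph{Step 1: two derivatives.} The set
\[
K:=\{y\in\R^d:\langle y,w\rangle\le|w|\sqrt d/4\ \text{ for all }w\in W\}
\]
is closed and convex and contains $0$. Define
\[
g_0(y):=\theta\big(128\dist(y,K)^2/d\big)\,\Big(1-\theta\big(5|y|^2/(2d)\big)\Big).
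\]
Then $g_0(y)=1$ whenever $y\in K$ and $|y|^2\ge4d/5$.

Let $w\in W$ and $|y-w|\le\sqrt d/8$. If $|w|\le\sqrt d/2$, then $|y|^2\le25d/64<2d/5$, and the second factor vanishes. Otherwise $\langle y,w/|w|\rangle\ge3\sqrt d/8$, so $\dist(y,K)\ge\sqrt d/8$, and the first factor vanishes. Thus $g_0(y)=0$ in both cases.

For any nonempty closed convex set $K'$, the function $f:=\dist(\cdot,K')^2/d$ has gradient $2(y-\operatorname{proj}_{K'}y)/d$. This gradient is $(2/d)$-Lipschitz, and $|\nabla f|^2=4f/d$. Apply this to $K$ and to $\{0\}$. Since $\theta'$ has compact support, the chain and product rules show that $\nabla g_0$ is Lipschitz, with
\[
\|Dg_0\|\le Cd^{-1/2},\qquad \|D^2g_0\|\le Cd^{-1}\quad\text{almost everywhere}.
\]

\emph{Step 2: smoothing.} Fix a smooth even function $\chi$ supported in $[-1/(16k),1/(16k)]$ with $\|\chi\|_{L^2}=1$. Let $H(y):=\prod_j\chi(y_j)$, and let $\varrho:=H^2$, a probability density. The functions $\partial_jH$ are orthogonal in $L^2(\R^d)$, each with norm $\|\chi'\|_{L^2}$. Hence
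\[
\|\partial_v\varrho\|_{L^1}\le2\|H\|_{L^2}\|\partial_vH\|_{L^2}=2\|\chi'\|_{L^2}|v|.
\]
Set $g:=g_0*\varrho^{*k}$. In a derivative of order $i\le k$, put $\min(i,2)$ differentiations on $g_0$ and each remaining one on a different factor $\varrho$. This proves the derivative bounds. The support of $\varrho^{*k}$ lies in $[-1/16,1/16]^d$, so $g$ vanishes within distance $\sqrt d/16$ of $W$.

\emph{Step 3: the mean.} We have $\E g(\xi)=\E g_0(\xi+\omega)$, where $\omega$ is independent of $\xi$ and has independent symmetric coordinates bounded by $1/16$. For every unit vector $v$ and $t\in\R$, we have $\E e^{t\langle\xi+\omega,v\rangle}\le e^{t^2}$. Chernoff's bound and a union bound give
\[
\mathbb P(\xi+\omega\notin K)\le ne^{-d/64}\le\tfrac14.
\]
The variable $|\xi+\omega|^2$ has mean at least $d$ and variance at most $Cd$. By Chebyshev's inequality, it is below $4d/5$ with probability at most $1/4$ once $d$ is large. Therefore $\E g(\xi)\ge1/2$.
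\end{proof}

\subsection{Bump functions}
The volume of a ball of radius $R$ in $\R^d$ is at most $(2\pi e/d)^{d/2}R^d$. Bounding the Gaussian density by $(2\pi)^{-d/2}$, we get
\begin{equation}\label{eq:smallball}
\gamma\big(|\zeta(x)-y|\le\sqrt d/4\big)\le(\sqrt e/4)^d\le2^{-d}\qquad\text{for all }y\in\R^d.
\end{equation}
Our choice of $d$ ensures that $n2^{-d}\le1/4$ and $n^22^{-d}\le1/n$. Define
\[
\phi_y(x):=\theta\big(128|\zeta(x)-y|^2/d\big).
\]
This function equals $1$ if $|\zeta(x)-y|\le\sqrt d/12$, and vanishes if $|\zeta(x)-y|\ge\sqrt d/8$. Since $\|\zeta\|/\sqrt d\le C/r$,
\begin{equation}\label{eq:bump}
\|D^i\phi_y\|\le Cr^{-i},\qquad0\le i\le k.
\end{equation}

\begin{lemma}\label{lem:linfty}
Let $Z\subset X$ with $\#Z\le n$. There are $N\in\mathbb N$ and a smooth map $\Phi:X\to\ell_\infty^N$, depending only on $\zeta(x)$, with the following properties. It vanishes near $Z$, it satisfies $\|D^i\Phi\|\le Cr^{-i}$ for $0\le i\le k$, and with $\gamma$-probability at least $1/2$ one of its coordinates equals $1$.
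\end{lemma}
\begin{proof}
By \eqref{eq:smallball}, the open set $\{y:\dist(y,\zeta(Z))>\sqrt d/4\}$ has standard Gaussian measure at least $3/4$. Choose a compact subset of measure at least $1/2$, and a finite $(\sqrt d/12)$-net $y_1,\dots,y_N$ inside that subset. Put $\Phi:=(\phi_{y_1},\dots,\phi_{y_N})$. The norm of an $\ell_\infty^N$-valued multilinear map is the largest norm of its coordinates, so \eqref{eq:bump} gives the derivative bounds. The other properties follow from the choice of the net.
\end{proof}

\section{Proofs of the Sampling Theorems}\label{app:proofs}
It suffices to treat large $n$. Indeed, the widths are nonincreasing in $n$, and the zero algorithm has bounded error. In upper bounds we take $d=\lfloor c\log n\rfloor$, with $c$ small enough that the design has at most $n$ points. In lower bounds we take $d$ as in Appendix \ref{app:fooling}. In both cases
\[
\delta\asymp(\log n)^{-(\alpha-1/k)},\qquad r\asymp(\log n)^{-(\alpha-1/2)}.
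\]
We fix a unit vector $y_0\in Y$.

\begin{proof}[Proof of Theorem \ref{th:sampling}]
By homogeneity, assume $\|F\|_{C^k}\le1$. Let $\nu_d$ be the average, over $\tau\in\mathcal T(\delta)$, of the images of $\mu_d$ under $x\mapsto\tau x$. It has at most $(k^3+1)e^{Cd}$ atoms, all in $P_JX$. For each such $\tau$ we have $\|F(\tau\,\cdot)\|_{C^k}\le\tau^k\le C$. Proposition \ref{prop:discrete} therefore gives
\[
\|F(\tau\,\cdot)\|_{L^p(\gamma)}\le\|F(\tau\,\cdot)\|_{L^p(\mu_d)}+C\delta^k\le C\big(\|F\|_{L^p(\nu_d)}+\delta^k\big).
\]
Now apply Lemma \ref{lem:differences} with $t=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Upper bound.} Each term of the loss is an $L^p$ norm under a probability measure, so we may increase $p$ to an even integer. Let $Z$ be the support of $\nu_d$. Theorem \ref{th:sampling} gives $\rad^0(Z,\WB)\le C\delta^{k-l}$, and Lemma \ref{lem:radius} concludes.

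\emph{Lower bound.} Let $\#Z\le n$. Take $g$ from Lemma \ref{lem:flat} with $W=\zeta(Z)$, and put $G(x):=g(\zeta(x))y_0$. For $1\le i\le k$,
\[
\|D^iG\|\le Cd^{\,i\alpha-\min(i,2)/2}\le Cd^{\,i\alpha-i/k}=C\delta^{-i}.
\]
The second inequality uses $1/k\le1/2$ for $i=1$, and $i/k\le1$ for $i\ge2$. Lemma \ref{lem:modulation} with $t=\delta$ gives $\rad^k(Z,\WB)\ge c\delta^{k-l}$. Since $\rad^m\ge\rad^k$, Lemma \ref{lem:radius} concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:banach}]
Take $Z$ from Lemma \ref{lem:taylor} with $k'=k$, and put $Z':=\bigcup_{\tau\in\mathcal T(r)}\tau Z$. If $F\in\U^k(Y)$ vanishes on $Z'$, then each $F(\tau\,\cdot)$ vanishes on $Z$, so its $L^p(\gamma)$ norm is at most $Cr^k$. Lemma \ref{lem:differences} with $t=r$ gives $\rad^0(Z',\WB)\le Cr^{k-l}$.

For the lower bound, let $Z$ be any set of at most $n$ points, and take $\Phi$ from Lemma \ref{lem:linfty}. Apply Lemma \ref{lem:modulation} to $G:=\iota\circ\Phi$, with $t=r$ and $A=C\lambda$. Both bounds now follow from Lemma \ref{lem:radius}.
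\end{proof}

\begin{proof}[Proof of Theorem \ref{th:frechet}]
(i) The zero algorithm gives the upper bound. Let $Z$ be finite. Since $\sigma_j\to0$, we can choose a unit vector $v$ orthogonal to $Z$, in the span of sufficiently late basis vectors, with $\int\langle x,v\rangle^2d\gamma\le1/4$. Put
\[
F(x):=c\,\theta(\langle x,v\rangle^2)\,\langle x,v\rangle^l\,y_0,
\]
with $c=c(k)$ small enough that $F\in\U^k(Y)$. All derivatives of $F$ of order less than $l$ vanish on $Z$. On the set $\{|\langle x,v\rangle|<1\}$, which has measure at least $3/4$, we have $D^lF(x)(v,\dots,v)=c\,l!\,y_0$. Lemma \ref{lem:radius} concludes.

(ii) \emph{Upper bound.} If $F\in\U^k(Y)$ and $i<k$, then $D^iF\in\U^{k-i}(\mathcal L^i(X,Y))$. Let $Z$ be the union of the designs in Lemma \ref{lem:taylor} for $k'=1,\dots,k$. If the data of order $l$ vanish on $Z$, then $\|D^iF\|_{L^p(\gamma)}\le Cr^{k-i}\le Cr^{k-l}$ for all $i\le l$. The case $i=k$ is immediate from $\|D^kF\|\le1$. Thus $\rad^l(Z,\WF)\le Cr^{k-l}$.

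\emph{Lower bound.} Let $\#Z\le n$, and take $N$ and $\Phi$ from Lemma \ref{lem:linfty}. Let $f_1,\dots,f_N$ be the standard basis of $\R^N$. We choose a normed space $E$ and a linear map $\iota:E\to Y$ as follows.
\begin{itemize}
\item If $l\ge2$, let $E:=\ell_1^N$ and $\iota u:=(\sum_bu_b)y_0$.
\item If $l=1$, then $\dim Y=\infty$. Let $E:=\ell_2^N$, and take $\iota$ from Dvoretzky's theorem.
\end{itemize}
In both cases $\|\iota\|\le2$ and $|\iota f_b|\ge1$ for all $b$. Coordinatewise multiplication has norm at most one as a map $(\ell_2^N)^l\to E$, and also as a map $\ell_\infty^N\times E\to E$. Consequently,
\[
M:\ell_2^N\to E,\qquad M(w):=\theta(|w|^2/r^2)\,(w_b^l)_{b\le N},
\]
satisfies $\|D^iM\|\le Cr^{l-i}$ for $0\le i\le k$, with $C$ independent of $N$.

Choose distinct indices $j_1,\dots,j_N>d+1$ with $\sum_b\sigma_{j_b}^2\le r^2/4$, and put $w(x):=(x_{j_b})_{b\le N}$. Define
\[
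F(x):=c\,r^{k-l}\,\iota\big(\Phi(x)\cdot M(w(x))\big),
\]
where the product is coordinatewise. By \eqref{eq:leibniz}, $\|D^iF\|\le Ccr^{k-i}$, so $F\in\U^k(Y)$ for small $c$. Also, $F$ vanishes near $Z$.

Markov's inequality gives $\gamma(|w(x)|\ge r)\le1/4$. Hence, with probability at least $1/4$, we have both $|w(x)|<r$ and $\Phi_b(x)=1$ for some $b$. Since $\Phi$ does not depend on $x_{j_b}$, at such a point
\[
D^lF(x)(e_{j_b},\dots,e_{j_b})=c\,l!\,r^{k-l}\,\iota f_b.
\]
Thus $\|F\|_{\WF}\ge cr^{k-l}/4$. Both bounds follow from Lemma \ref{lem:radius}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iid}]
By \eqref{eq:smallball} and a union bound, with probability at least $1-n^22^{-d}\ge1-1/n$ we have $|\zeta(z_a)-\zeta(z_b)|>\sqrt d/4$ for all $a\ne b$. On this event the functions $\phi_{\zeta(z_a)}$ have disjoint supports. Put
\[
G:=\Big(1-\sum_{a\le n}\phi_{\zeta(z_a)}\Big)y_0.
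\]
It vanishes near every $z_a$. By \eqref{eq:bump} and disjointness, $\|D^iG\|\le Cr^{-i}$ for $0\le i\le k$. By \eqref{eq:smallball}, $G=y_0$ outside a set of measure at most $n2^{-d}\le1/4$. Apply Lemma \ref{lem:modulation} with $t=r$, and then Lemma \ref{lem:radius}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
For any fixed design, the proof of Theorem \ref{th:main} gives $F\in\U^k(Y)$ that vanishes on the design and has $\|F\|_{\WB}\ge c\delta^{k-l}$. The labels have the same law under $F$ and $-F$, which proves the lower bound.

For the upper bound, let $Z$ be the support of $\nu_d$. Query each $z\in Z$ exactly $M:=\lceil\#Z\,\delta^{-2k}\rceil$ times, for a total of at most $e^{Cd}$ queries. Let $\bar y(z)=F(z)+\bar\varepsilon(z)$ be the average label. Then
\[
\E\max_{z\in Z}|\bar\varepsilon(z)|\le(\#Z\,\varsigma^2/M)^{1/2}\le\varsigma\delta^k.
\]
Fix a sequence in $\U^k(Y)$ whose restrictions to $Z$ are dense among all such restrictions. Let $\widehat F$ be its first element for which $\|\widehat F-\bar y\|_{L^p(\nu_d)}$ is within $\delta^k$ of the infimum over $\U^k(Y)$. This choice is measurable, and
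\[
\|\widehat F-F\|_{L^p(\nu_d)}\le2\max_{z\in Z}|\bar\varepsilon(z)|+\delta^k.
\]
Theorem \ref{th:sampling}, applied to $\widehat F-F$, gives $\E\|\widehat F-F\|_{\WB}\le C(1+\varsigma)\delta^{k-l}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Take $\mu_I$ and $\mu_d$ from Proposition \ref{prop:discrete} with $p=2$. Let $\Psi_I$ be an $L^2(\gamma_I)$-orthonormal basis of the functions that are polynomials of degree less than $k$ on each level set of $\pi_I$. By \eqref{eq:exact}, $\Psi_I$ is also orthonormal in $L^2(\mu_I)$. Define, for $f:X_I\to Y$,
\[
A_If:=\sum_{\psi\in\Psi_I}\Big(\int f\psi\,d\mu_I\Big)\psi.
\]
This operator fixes every $Y$-valued piecewise polynomial of the kind just described. Bessel's inequality gives
\begin{equation}\label{eq:contraction}
\|A_If\|_{L^2(\gamma_I)}\le\|f\|_{L^2(\mu_I)}.
\end{equation}

Number the blocks $I_1,\dots,I_S$, and let $A_b$ act as $A_{I_b}$ in the variables of block $I_b$. Let $\Psi$ consist of all products with one factor from each $\Psi_I$. The estimator in the statement is $(A_1\cdots A_SF)\circ P_J$. On $P_JX$ we have
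\[
F-A_1\cdots A_SF=\sum_{b=1}^SA_1\cdots A_{b-1}(\mathrm{Id}-A_b)F.
\]
Let $\rho$ be the product of $\mu_{I_1},\dots,\mu_{I_{b-1}}$ and $\gamma_{I_{b+1}},\dots,\gamma_{I_S}$. By \eqref{eq:contraction}, the $b$-th term has $L^2(\bigotimes_I\gamma_I)$ norm at most $\|(\mathrm{Id}-A_b)F\|_{L^2(\gamma_{I_b}\otimes\rho)}$. With $T$ as in \eqref{eq:T} for $I=I_b$, we have $(\mathrm{Id}-A_b)F=(\mathrm{Id}-A_b)(F-T)$. So \eqref{eq:contraction} and \eqref{eq:remainder} bound this norm by $Cd^{-k\alpha}$. Summing the $S\le Cd$ terms and adding $\|F-F\circ P_J\|_{L^2(\gamma)}\le Cd^{-k\alpha}$ completes the proof.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AGM24} B. Adcock, M. Griebel and G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024.
\bibitem{AGM26} B. Adcock, M. Griebel and G. Maier. Near-optimal learning of Gaussian Sobolev operators. arXiv:2607.11921, 2026.
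\bibitem{AMP} B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.
\bibitem{AK} F. Albiac and N. J. Kalton. \emph{Topics in Banach Space Theory}. Springer, 2006.
\bibitem{BT} C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.}, 134:3035--3040, 2006.
\bibitem{BFN} S. Brugiapaglia, N. R. Franco and N. H. Nelsen. A short tour of operator learning theory: Convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.
\bibitem{deFeo} F. de Feo. Universal approximation of nonlinear operators and their derivatives. arXiv:2605.15285, 2026.
\bibitem{ET} P. Erd\H{o}s and P. Tur\'an. On interpolation I. \emph{Ann. of Math.}, 38:142--155, 1937.
\bibitem{HNUW} A. Hinrichs, E. Novak, M. Ullrich and H. Wo\'zniakowski. The curse of dimensionality for numerical integration of smooth functions II. \emph{J. Complexity}, 30:117--143, 2014.
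\bibitem{Hornik} K. Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.
\bibitem{KLM} N. B. Kovachki, S. Lanthaler and H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.
\bibitem{KS} D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.}, 44, 2024.
\bibitem{Lindeberg} J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225, 1922.
\bibitem{Liu} Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
\bibitem{DeepONet} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nature Machine Intelligence}, 3:218--229, 2021.
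\bibitem{LP} H. Luschgy and G. Pag\`es. Sharp asymptotics of the functional quantization problem for Gaussian processes. \emph{Ann. Probab.}, 32:1574--1599, 2004.
\bibitem{LV} T. Lyons and N. Victoir. Cubature on Wiener space. \emph{Proc. R. Soc. Lond. A}, 460:169--198, 2004.
\bibitem{NW} E. Novak and H. Wo\'zniakowski. \emph{Tractability of Multivariate Problems, Volume I: Linear Information}. European Mathematical Society, 2008.
\bibitem{DINO} T. O'Leary-Roseberry, P. Chen, U. Villa and O. Ghattas. Derivative-informed neural operator: An efficient framework for high-dimensional parametric derivative learning. \emph{J. Comput. Phys.}, 496:112555, 2024.
\bibitem{Richter} H. Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl. Deutsch. Ges. Versicherungsmath.}, 3:147--162, 1957.
\bibitem{Sloan} I. H. Sloan. Polynomial interpolation and hyperinterpolation over general regions. \emph{J. Approx. Theory}, 83:238--254, 1995.
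\end{thebibliography}}
\end{document}
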